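# Sharp complexity analysis of high-dimensional semilinear PIDEs with Lipschitz data and jumps of infinite activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much jumps of infinite activity add to the cost of solving a high-dimensional semilinear parabolic PIDE at a given point. We consider Lipschitz data, possibly degenerate noise, a nonlinearity without derivatives, and a jump coefficient that is accessible through point evaluations and whose size and Lipschitz constant are of order $1\wedge|z|$. For Lévy measures of activity index at most $\beta\in[0,2]$, we prove that the optimal exponent of $1/\varepsilon$ in the worst-case cost of reaching root mean square error $\varepsilon$ is $\max\{2,2\beta\}$. Given samplers for the jump marks, a multilevel Picard algorithm comes arbitrarily close to this exponent with polynomial dependence on the dimension. In particular, no decay condition on the small jumps is needed to overcome the curse of dimensionality. The lower bound holds for all adaptive randomized algorithms. Our main tool shows that replacing the jumps of size at most $r$ by Brownian noise changes the time marginals by $O(r\log^{3/2}(1/r))$ in Wasserstein distance, which is optimal up to the logarithm.

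## 1. Introduction

In this paper, we study the cost of computing a point value of the solution of a semilinear parabolic partial integro-differential equation (PIDE) with Lipschitz data and jumps of infinite activity. We construct an algorithm whose cost is polynomial in the dimension, and we prove that its exponent in the accuracy cannot be improved.

Such equations arise, e.g., in pricing under default risk in models with jumps; see [7, 21]. Gonon and Schwab [12] proved that neural networks approximate solutions of linear PIDEs without the curse of dimensionality. Neufeld and Wu [22] extended multilevel Picard (MLP) approximations [14] to semilinear PIDEs; see [20] for a recent counterpart for McKean–Vlasov equations. Our starting point is the work of Neufeld, Schmocker, and Wu [21], who extended the deep splitting method [5] to infinite activity.

The works [12, 21, 22] treat the jumps in the same way. Marks smaller than a threshold $\delta$ are discarded, and the compensator of the remaining jumps is estimated by Monte Carlo in each Euler step. The analysis requires that the jump coefficient $\eta$ and the Lévy measure $\nu$ satisfy
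$$\int_{|z|\le\delta}|\eta_t(x,z)|^2\,\nu(dz)\lesssim\delta^q(1+|x|^2)\quad\text{for some }q>0.\tag{1.1}$$
With the parameters of [22, Theorem 2.10], accuracy $\varepsilon$ takes about $\varepsilon^{-4}$ Euler steps, each with about $\varepsilon^{-2-4/q}$ evaluations of $\eta$. The total exponent $6+4/q$ tends to infinity as $q\to0$. This raises the question of which part of the cost is intrinsic to infinite activity.

A classical improvement, due to Asmussen and Rosiński [3], replaces the jumps of size at most $r$ by Brownian noise. For one-dimensional Lipschitz equations and general Lévy measures, the couplings of Fournier [10] and of Bossy and Maurer [6] give a pathwise error of order about $r^{1/2}$. Better weak rates are known for smooth coefficients, together with smooth test functions [6] or nondegeneracy [4]. For path-dependent Lipschitz functionals of Lévy-driven equations, Dereich [8] obtained the cost exponent $6\beta/(4-\beta)$ when the Blumenthal–Getoor index $\beta$ exceeds $4/3$. These works treat the compensator as known.

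Our results hold under Assumptions 3.1–3.3. In brief, the data are Lipschitz, the nonlinearity does not involve derivatives, and the size and the Lipschitz constant of $\eta_t(\cdot,z)$ are at most $\kappa(1\wedge|z|)$, where $\kappa$ may grow polynomially with the dimension.

First, we show that the error of the Gaussian replacement at fixed times is of order $r$, up to logarithms; see Theorem 3.8. This needs neither smoothness nor ellipticity, and the constant is polynomial in the dimension.

Second, suppose that the marks larger than $\delta$ have intensity $O(\delta^{-\beta})$, in the precise sense of Assumption 3.3, and that (1.1) holds with $q\in[2-\beta,2]$, where now $q=0$ is allowed. We prove that the optimal cost exponent is
$$2+(\beta-q)_+;$$
see Theorems 3.4 and 3.5. The condition with $q=2-\beta$ is automatic and gives the exponent $\max\{2,2\beta\}$. Thus infinite activity does not change the Monte Carlo exponent up to $\beta=1$, it makes the problem strictly harder for $\beta>1$, and the exponent never exceeds $4$. Under the assumptions of [21], with a polynomial bound on the pointwise Lipschitz constant of $\eta$ and $q\le2$, the optimal exponent is $4-q$ rather than $6+4/q$.

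The obstruction is the compensator. A compensated process whose jumps all have size $\varepsilon$ lives on a moving lattice, and locating this lattice takes $\varepsilon^{-2\beta}$ evaluations of $\eta$.

Several ingredients come from earlier work. Level-dependent truncation of jumps is due to Dereich and Heidenreich [9], and finite-activity substitutes with matching moments appear in [16]. Our MLP analysis follows [11, 14]. Lemma 5.3 uses inf-convolution and mollification in the tradition of [15, 17]. Rewriting jumps as a diffusion with the same marginals is related to Gyöngy's mimicking theorem [13] and to Stein kernels [19]. That marginals can converge faster than paths was shown for Euler schemes of elliptic diffusions in [1]. The lower bound uses Bakhvalov's averaging method; see [23]. The main new steps are an entropy bound for the mimicking error, its iteration by doubling the Gaussian fraction of the noise, and the lattice lower bound.

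### 1.1. Outline

Section 2 describes the algorithm. Section 3 contains the assumptions and the main results, which Section 4 illustrates. All proofs are collected in Section 5.

### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$, and $\langle z\rangle:=1\wedge|z|$. For random vectors $X,Y$, the Wasserstein distance $\mathcal W_1(X,Y)$ is the supremum of $\mathbb E G(X)-\mathbb E G(Y)$ over all 1-Lipschitz functions $G$. Unless stated otherwise, $C$ denotes a constant that depends only on the parameters $T$ and $L$ below and may change from line to line.

## 2. Derivation of the algorithm

Let $T>0$, and let $\nu$ be a Lévy measure on $\mathbb R^d$. We consider the PIDE
$$\begin{aligned}&\partial_tu+\mu\cdot\nabla u+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2u)+f(t,x,u)\\&\quad+\int\big(u(t,x+\eta_t(x,z))-u(t,x)-\eta_t(x,z)\cdot\nabla u(t,x)\big)\,\nu(dz)=0\end{aligned}\tag{2.1}$$
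on $[0,T)\times\mathbb R^d$, with $u(T,\cdot)=g$. The numbers $\kappa$, $\beta$, $q$, and $\gamma:=(\beta-q)_+$ used below are those of Section 3.1.

### 2.1. Feynman–Kac representation

Let $W$ be a Brownian motion, and let $\tilde\pi$ be an independent compensated Poisson random measure with intensity $\nu(dz)\,ds$. Let $X=X^{t,x}$ solve
$$dX_s=\mu(s,X_s)\,ds+\sigma(s,X_s)\,dW_s+\int\eta_s(X_{s-},z)\,\tilde\pi(dz,ds),\qquad X_t=x.\tag{2.2}$$
By the solution of (2.1) we mean the unique continuous function of linear growth satisfying
$$u(t,x)=\mathbb E\,g(X_T^{t,x})+\int_t^T\mathbb E\,f\big(s,X_s^{t,x},u(s,X_s^{t,x})\big)\,ds.\tag{2.3}$$
In the setting of [21, 22], this is the unique viscosity solution [22, Theorem 2.9]. We only use (2.3).

### 2.2. Rescaling of the small jumps

Fix $J\in\mathbb N$ and $\delta:=2^{-J}$. Instead of discarding the small jumps, we make them larger and rarer. For $z\ne0$, set
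$$\nu^\delta(dz):=\Big(1\wedge\frac{\langle z\rangle^2}{\delta^2}\Big)\nu(dz),\qquad \eta_t^\delta(x,z):=\Big(1\vee\frac{\delta}{\langle z\rangle}\Big)\eta_t(x,z).$$
The measure $\nu^\delta$ is finite, and all second moments are preserved:
$$\eta^\delta_t(x,z)\eta^\delta_s(y,z)^\top\,\nu^\delta(dz)=\eta_t(x,z)\eta_s(y,z)^\top\,\nu(dz).\tag{2.4}$$
We define $\widehat X$ and $\widehat u$ by (2.2) and (2.3) with $(\eta^\delta,\nu^\delta)$ in place of $(\eta,\nu)$. The corresponding Poisson random measure is denoted by $\pi^\delta$.

### 2.3. Time discretization of SDEs with jumps

Put $\delta_j:=2^j\delta$, and split the marks into the shells
$$Z_0:=\{\langle z\rangle\le\delta\},\qquad Z_j:=\{\delta_{j-1}<\langle z\rangle\le\delta_j\},\quad j=1,\dots,J.$$
Let $\lambda_j:=\nu^\delta(Z_j)$. For $N\in\mathbb N$, define
$$\mathcal J_N:=\{j:\ \kappa\delta_j^qN>1,\ \lambda_j>0\},\qquad M:=\lceil\kappa^2(J+1)\delta^{-\gamma}\rceil.$$
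Given $t\le s\le T$, let $h:=(s-t)/N$, $t_k:=t+kh$, $\mathcal X_0:=x$, and
$$\begin{aligned}\mathcal X_{k+1}:={}&\mathcal X_k+\mu(t_k,\mathcal X_k)h+\sigma(t_k,\mathcal X_k)(W_{t_{k+1}}-W_{t_k})\\&+\sum_{j\in\mathcal J_N}\Big(\int_{Z_j}\eta^\delta_{t_k}(\mathcal X_k,z)\,\pi^\delta(dz,(t_k,t_{k+1}])-\frac{h\lambda_j}{M}\sum_{i=1}^M\eta^\delta_{t_k}(\mathcal X_k,V_{k,j,i})\Big).\end{aligned}\tag{2.5}$$
Here the $V_{k,j,i}$ are independent of each other and of $(W,\pi^\delta)$, with law $\lambda_j^{-1}\nu^\delta|_{Z_j}$. We write $\mathcal X^N(t,x,s):=\mathcal X_N$.

### 2.4. Multilevel Picard approximation

Fix an integer $m\ge2$. We define random fields $U_n$ recursively, starting from $U_0:=0$. Given $(t,x)$, let $R$ be uniform on $[t,T]$ and independent of $(W,\pi^\delta)$. Using the same $(R,W,\pi^\delta)$ for all $l$, set $\Phi_{-1}:=0$ and, for $l\ge0$,
$$\mathcal Y_l:=\mathcal X^{m^{l+1}}(t,x,R),\qquad \Phi_l:=g\big(\mathcal X^{m^{l+1}}(t,x,T)\big)+(T-t)f\big(R,\mathcal Y_l,U_l(R,\mathcal Y_l)\big),$$
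where $U_l$ is evaluated with fresh randomness. Then
$$U_n(t,x):=\sum_{l=0}^{n-1}\frac1{m^{n-l}}\sum_{i=1}^{m^{n-l}}(\Phi_l-\Phi_{l-1})^{(l,i)},\tag{2.6}$$
where the superscripts indicate independent copies.

### 2.5. Pseudocode

```
function U(n, t, x)
    result <- 0
    for l = 0, ..., n-1 and i = 1, ..., m^(n-l):
        draw R, the Brownian increments, and the jumps of the
            shells retained for N = m^(l+1)
        run (2.5) with N = m^(l+1) on [t,T] and on [t,R]
        compute Phi_l by one call of U(l, ., .)
        if l > 0:
            run (2.5) with N = m^l and the same noise
            compute Phi_(l-1) by one call of U(l-1, ., .)
        result <- result + (Phi_l - Phi_(l-1)) / m^(n-l)
    return result
```

## 3. Setting and main results

### 3.1. Assumptions and Setting

Fix $T>0$, $L\ge1$, $\beta\in[0,2]$, and $q\in[2-\beta,2]$, and put $\gamma:=(\beta-q)_+$. Let $d\in\mathbb N$ and $\kappa\ge d\vee2$. One should think of $\kappa$ as a polynomial in $d$. All data are Borel measurable, $\sigma$ takes values in $\mathbb R^{d\times d}$, and the following inequalities are required for all values of their arguments.

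**Assumption 3.1** (Lipschitz and growth conditions). We have
$$|\mu(t,x)-\mu(s,y)|^2+\|\sigma(t,x)-\sigma(s,y)\|_F^2+\int|\eta_t(x,z)-\eta_s(y,z)|^2\nu(dz)\le L\big(|t-s|+|x-y|^2\big)\tag{3.1}$$
and
$$|f(t,x,v)-f(s,y,v')|^2+|g(x)-g(y)|^2\le L\big(|t-s|+|x-y|^2+|v-v'|^2\big).$$
Moreover, $|\mu(t,0)|$, $\|\sigma(t,0)\|_F$, $|f(t,0,0)|$, and $|g(0)|$ are at most $\kappa$.

**Assumption 3.2** (Pointwise conditions). We have
$$|\eta_t(x,z)|\le\kappa\langle z\rangle,\qquad |\eta_t(x,z)-\eta_t(y,z)|\le\kappa\langle z\rangle|x-y|.$$

**Assumption 3.3** (Activity). For all $\delta\in(0,1]$,
$$\int(\delta^2\wedge\langle z\rangle^2)\,\nu(dz)\le\kappa\delta^{2-\beta},\qquad\int_{\langle z\rangle\le\delta}|\eta_t(x,z)|^2\nu(dz)\le\kappa\delta^q(1+|x|^2).$$

We denote by $\mathcal C(d,\kappa)$ the class of all problems $(\mu,\sigma,\eta,\nu,f,g)$ satisfying these assumptions. For $q=2-\beta$, the last inequality follows from the others after replacing $\kappa$ by $\kappa^3$. In particular, the case $\beta=2$, $q=0$ covers every Lévy measure, with $\kappa$ depending on $\nu$ only through $\int\langle z\rangle^2\nu(dz)$.

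An *algorithm* knows $\nu$ and the parameters of the class. It evaluates $\mu,\sigma,\eta,f,g$ at points chosen sequentially by measurable randomized rules, and it returns a number at a stopping time. Its *cost* is the expected number of evaluations.

Our upper bound remains valid if one also charges one unit for each uniform, normal, or Poisson variable and for each draw from $\lambda_j^{-1}\nu^\delta|_{Z_j}$. Here a $d$-dimensional normal vector counts as one draw, and the $\lambda_j$ are regarded as known. For $j=0$, this requires a sampler for $|z|^2\nu(dz)$ on a ball, which [21, 22] do not use. Each unit of cost involves $O(d^2)$ arithmetic operations.

### 3.2. Main Results

We begin with the error and the cost of the algorithm.

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold, and let $\kappa\delta\le1$. Then the following holds.*

(i) *For all $n\ge1$, $m\ge2$, and $(t,x)$,*
$$\|U_n(t,x)-u(t,x)\|_2\le(\kappa+|x|)\big(e^{mT}C^{n+1}m^{-n/2}+C\kappa^6J^{3/2}\delta\big).$$

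(ii) *The cost of $U_n(t,x)$ is at most $C\kappa^2J^2\delta^{-\gamma}m(3m)^n$.*

*Consequently, for every $\alpha>0$ there is a constant $C_\alpha$, depending only on $T,L,\alpha$, with the following property. For every $\varepsilon\in(0,1)$, one can choose $n,m,J$ such that $\|U_n(t,x)-u(t,x)\|_2\le\varepsilon$ for all $t\in[0,T]$ and $|x|\le\kappa$, at cost at most*
$$C_\alpha\,\kappa^{19}\,\varepsilon^{-2-\gamma-\alpha}.$$

The next result shows that the exponent $2+\gamma$ is intrinsic.

**Theorem 3.5.** *There are $c,\kappa_0>0$, depending only on $T$ and $\beta$, such that the following holds for all $d\in\mathbb N$, $\kappa\ge d\vee\kappa_0$, and $\varepsilon\le1/160$. Every algorithm that approximates $u(0,0)$ with root mean square error at most $\varepsilon$ on $\mathcal C(d,\kappa)$ uses, on some problem of this class, at least*
$$c\,\varepsilon^{-2-\gamma}$$
*evaluations of $\eta$ in expectation. This remains true on the subclass where $\mu,\sigma,f$ vanish and $\eta$ is a continuous function of $z$ alone. One may further impose either of the following restrictions:*

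(a) *$d=1$, $0<\beta<2$, and $\nu(dz)=16T^{-1}|z|^{-1-\beta}dz$;*

(b) *$d\ge C_*\log(1/\varepsilon)$ for a universal constant $C_*$, and $\eta$ is 4-Lipschitz in $z$.*

**Corollary 3.6.** *Let $e^*$ be the infimum of all $e$ for which $u(0,0)$ can be computed on the classes $\mathcal C(d,\kappa)$ with root mean square error $\varepsilon$ at cost $\operatorname{poly}(\kappa)\,\varepsilon^{-e}$. Then*
$$e^*=2+(\beta-q)_+.$$
*In particular, $e^*=\max\{2,2\beta\}$ if $q=2-\beta$, and $e^*=4$ for arbitrary Lévy measures.*

**Remark 3.7.**

(i) Assumptions 3.1–3.5 of [21] imply ours with $\beta=2$, the exponent $q\wedge2$, and $\kappa$ polynomial in $d$, provided that the constant $C_d$ in [21, Assumption 3.2] grows polynomially. The hard problems of Theorem 3.5 satisfy those assumptions for suitable constants. The optimal exponent in that setting is therefore $\max\{2,4-q\}$.

(ii) Theorem 3.5 is a worst-case statement. Its hard problems have no Brownian part, and their terminal condition oscillates on a scale that may depend on $\varepsilon$. It says nothing about algorithms that are given the compensator in closed form.

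The upper bound rests on the following approximation theorem.

**Theorem 3.8.** *Let $\nu$ be a $\sigma$-finite measure on $\mathbb R^d$, and let $(\mu,\sigma,\eta)$ satisfy (3.1). Let $K\ge d\vee2$, and let $\ell:\mathbb R^d\to[0,K]$ be a Borel function such that*
$$|\eta_t(x,z)|\le\ell(z),\qquad|\eta_t(x,z)-\eta_t(y,z)|\le\ell(z)|x-y|.$$
*Assume that $|\mu(t,0)|$, $\|\sigma(t,0)\|_F$, and $\int\ell^2d\nu$ are at most $K$. Let $r\in(0,1]$, let $Z_0$ be a Borel set on which $\ell\le r$, and set*
$$a(t,x):=\int_{Z_0}\eta_t(x,z)\eta_t(x,z)^\top\nu(dz).$$
*Let $\overline X$ solve (2.2) with the compensated integral over $Z_0$ replaced by $a^{1/2}(s,\overline X_s)\,dB_s$, where $B$ is an independent Brownian motion. Then, for all $0\le t\le s\le T$ and $x\in\mathbb R^d$,*
$$\mathcal W_1\big(X_s^{t,x},\overline X_s^{t,x}\big)\le C\,r\,\Big(K\log\frac{K+|x|}{r}\Big)^{3/2}.$$

The factor $r$ is optimal, by a lattice example as in [10, Section 4]. Take $d=1$, $\mu=\sigma=0$, $\eta=\ell=r$, $Z_0=\mathbb R$, and $\nu(\mathbb R)=r^{-2}$. Then $X_T^{0,0}$ lies in a translate of $r\mathbb Z$, while $\overline X_T^{0,0}$ is normal with variance $T$. Testing with the distance to this lattice gives $\mathcal W_1\ge(1/4-o(1))r$ as $r\to0$.

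Finally, the scheme (2.5) can also be used in the splitting method of [21]. For this scheme on $[0,T]$, define $\mathcal V_N:=g$ and
$$\mathcal V_k(x):=\mathbb E\big[\mathcal V_{k+1}(\mathcal X_{k+1})+hf\big(t_{k+1},\mathcal X_{k+1},\mathcal V_{k+1}(\mathcal X_{k+1})\big)\,\big|\,\mathcal X_k=x\big].$$

**Corollary 3.9.** *Let Assumptions 3.1–3.3 hold, and let $\kappa\delta\le1$. Then, for all $k$ and $x$,*
$$|\mathcal V_k(x)-u(t_k,x)|\le C(\kappa+|x|)\big(N^{-1/2}+\kappa^6J^{3/2}\delta\big),$$
*and one path of (2.5) costs at most $C\kappa^2J^2\delta^{-\gamma}N$.*

Up to logarithms, discretization error $\varepsilon$ thus requires $\varepsilon^{-2-\gamma}$ evaluations per training path, compared with $\varepsilon^{-4-4/q}$ in [21]. Corollary 3.9 does not address the error made in learning the functions $\mathcal V_k$.

## 4. Examples

### 4.1. Subordinated Brownian motion

Let $\nu=\int_0^\infty\mathcal N(0,sI_d)\,\varrho(ds)$, where $\varrho(ds)\le s^{-1-\beta/2}ds$ and $0<\beta<2$. By Jensen's inequality,
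$$\int(\delta^2\wedge|z|^2)\,\nu(dz)\le\int_0^\infty\big(\delta^2\wedge(sd)\big)s^{-1-\beta/2}\,ds=\Big(\frac2\beta+\frac2{2-\beta}\Big)d^{\beta/2}\delta^{2-\beta}.$$
Hence Assumption 3.3 holds with $q=2-\beta$ and a polynomial $\kappa$ whenever Assumption 3.2 does. Up to constant factors, $\beta=1$ covers the symmetric Variance-Gamma and normal inverse Gaussian measures. The cost exponents compare as follows.

| Activity $\beta$ | Evaluations of $\eta$ with the parameters of [22] | Optimal exponent for the class |
|---|---|---|
| $1$ | $10$ | $2$ |
| $1.5$ | $14$ | $3$ |
| $1.9$ | $46$ | $3.8$ |
| arbitrary Lévy measure | not covered | $4$ |

### 4.2. Conclusion

For Lipschitz data and point evaluations of $\eta$, the cost exponent changes at $\beta=1$, the boundary of finite variation. We have not optimized the power of $\kappa$. We leave open the optimal exponent for general $\eta$ with known compensator, as well as the case of jump coefficients that are unbounded in $x$.

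## 5. Proof of results

### 5.1. Auxiliary results for SDEs and PIDEs

For a $\sigma$-finite measure $\nu$ and $k\in\mathbb N$, consider the Hilbert space $\mathbb H:=\mathbb R^d\times\mathbb R^{d\times k}\times L^2(\nu;\mathbb R^d)$. A *system* is a map $c=(\mu,\sigma,\eta):[0,T]\times\mathbb R^d\to\mathbb H$ with
$$\|c(t,x)-c(s,y)\|_{\mathbb H}^2\le3L\big(|t-s|+|x-y|^2\big).$$
It defines an SDE of the form (2.2). For a fixed element $\mathsf c=(b,\Sigma,\zeta)\in\mathbb H$, we write
$$\mathcal L^{\mathsf c}v(y):=b\cdot\nabla v(y)+\tfrac12\operatorname{tr}\big(\Sigma\Sigma^\top D^2v(y)\big)+\int\big(v(y+\zeta)-v(y)-\zeta\cdot\nabla v(y)\big)\,d\nu.$$

**Lemma 5.1.** *Let $c$ be a system with $\|c(t,0)\|_{\mathbb H}\le2\kappa$, and put $w(x):=\kappa+|x|$. Then*
$$\|w(X_s^{t,x})\|_2\le Cw(x),\quad\|X_s^{t,x}-X_s^{t,y}\|_2\le C|x-y|,\quad\|X_s^{t,x}-X_{s'}^{t,x}\|_2\le Cw(x)|s-s'|^{1/2}.$$
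*If $f$ and $g$ satisfy Assumption 3.1, then (2.3) has a unique continuous solution of linear growth, and*
$$|u(t,x)|\le Cw(x),\qquad|u(t,x)-u(s,y)|\le C\big(|x-y|+w(x)|t-s|^{1/2}\big).$$

*Proof.* The first three bounds are the usual consequences of Itô's isometry and Grönwall's lemma; see [18]. They imply that the right-hand side of (2.3) is a contraction for the norm $\sup_{t,x}e^{-\lambda(T-t)}|v(t,x)|/w(x)$ if $\lambda=\lambda(T,L)$ is large. This gives existence, uniqueness, and the growth bound. The spatial Lipschitz constants of the Picard iterates started from $0$ satisfy $l_{n+1}(t)\le C+C\int_t^Tl_n(s)\,ds$, so they are bounded by $Ce^{CT}$. Finally, the Markov property gives, for $t\le s$,
$$u(t,x)=\mathbb E\,u(s,X_s^{t,x})+\int_t^s\mathbb E\,f\big(s',X_{s'}^{t,x},u(s',X_{s'}^{t,x})\big)\,ds',\tag{5.1}$$
which yields the regularity in time. ∎

By (2.4), Lemma 5.1 applies to $\widehat X$ and $\widehat u$ with the same constants.

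We also use the inequality of Araki and Yamagami [2]: Hilbert–Schmidt operators satisfy $\|(A^*A)^{1/2}-(B^*B)^{1/2}\|_{HS}\le\sqrt2\|A-B\|_{HS}$. For a measure $\mathfrak m$ and $F,G\in L^2(\mathfrak m;\mathbb R^d)$, applying it to $y\mapsto F\cdot y$ and $y\mapsto G\cdot y$ gives
$$\Big\|\Big(\int FF^\top d\mathfrak m\Big)^{1/2}-\Big(\int GG^\top d\mathfrak m\Big)^{1/2}\Big\|_F^2\le2\int|F-G|^2d\mathfrak m.\tag{5.2}$$

### 5.2. Entropy estimates

Fix $r>0$. Let $Q(y):=(1+|y|^2)^{1/2}$, and let $\varphi=\varphi_r$ be the probability density proportional to $e^{-Q(y/r)}$. Let $\xi$ have density $\varphi$ and be independent of all other random variables. With $S:=-\nabla\log\varphi$, we have
$$|S|\le r^{-1},\qquad0\le DS\le r^{-2}I_d,\qquad\mathbb E|\xi|^2\le3d^2r^2.\tag{5.3}$$
To verify the last bound, take $r=1$. Integration by parts gives $\mathbb E[|\xi|^2/Q(\xi)]=d$, whence $\mathbb EQ(\xi)\le d+1$. A second integration by parts gives $\mathbb E|\xi|^2=d\,\mathbb EQ(\xi)+d\le3d^2$. Note also that each derivative of $\varphi$ is bounded by a multiple of $\varphi$.

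Let $X$ be a square-integrable random vector. Write $\rho$ for the density of $Y:=X+\xi$, and put $\psi:=-\log\rho$ and $H(\rho):=\mathbb E\psi(Y)$. Then
$$0\le H(\rho)-H(\varphi)\le\Theta:=d\big(2+\log(1+\mathbb E|X|/r)\big).\tag{5.4}$$
The lower bound is the concavity of the entropy. For the upper bound, use Gibbs' inequality $H(\rho)\le-\mathbb E\log\varphi_R(Y)$ with $R=r+\mathbb E|X|$. Since $1\le Q(y)\le1+|y|$, it gives $H(\rho)-H(\varphi)\le d\log(R/r)+\mathbb E|Y|/R$, and $\mathbb E|Y|\le2dR$.

**Lemma 5.2.** *Let $b:\mathbb R^d\to\mathbb R^d$ be $\ell$-Lipschitz. Let $\rho^{(s)}$ be the density of $Y^{(s)}:=Y+sb(X)$, and define*
$$I(b):=\mathbb E\Big[\big(\mathbb E[b(X)\cdot S(\xi)\mid Y]\big)^2\Big].$$
*Then the following holds.*

(i) $|\mathbb E[b(X)\cdot\nabla\psi(Y)]|\le2d\ell$.

(ii) $\mathbb E[b(X)^\top D^2\psi(Y)b(X)]\ge I(b)-6d^2\ell^2$.

(iii) *If $b$ is bounded, then*
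$$\mathbb E\big[\psi(Y+b(X))-\psi(Y)-b(X)\cdot\nabla\psi(Y)\big]\ge-(12d^2+4\Theta)\ell^2.$$

(iv) *If $|b|\le r$, then for all $s\in[0,1]$,*
$$\int\big(\sqrt{\rho^{(s)}}-\sqrt\rho\big)^2dy\le\tfrac12I(b)+32d^2\ell^2.$$

*Proof. Step 1.* Let $B$ be any square-integrable random vector such that $(X,B)$ is independent of $\xi$. Write $\mathbb E_y[\,\cdot\,]:=\mathbb E[\,\cdot\;\varphi(y-X)]/\rho(y)$ for the conditional expectation given $Y=y$, and abbreviate $S=S(y-X)$. Put
$$v(y):=\mathbb E_yB,\qquad\mathcal D:=\mathbb E|B-v(Y)|^2,\qquad I:=\int(\mathbb E_y[B\cdot S])^2\rho(y)\,dy.$$
Differentiation gives
$$\nabla\psi=\mathbb E_yS,\qquad D^2\psi=\mathbb E_yDS-\operatorname{Cov}_y(S),\qquad Dv=-\mathbb E_y[(B-v)S^\top].$$
By (5.3), the operator norm of $D^2\psi$ is at most $r^{-2}$. Moreover, both $\|Dv\|_F$ and $|\operatorname{div}v|$ are at most $r^{-1}\mathbb E_y|B-v|$.

The field $v$ and its derivatives are bounded by multiples of $\mathbb E_y|B|\in L^2(\rho)$, so we may integrate by parts against $\rho$. First,
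$$|\mathbb E[B\cdot\nabla\psi(Y)]|=|\mathbb E\operatorname{div}v(Y)|\le\sqrt{\mathcal D}/r.\tag{5.5}$$
Next, $\mathbb E_y[B\cdot S]=v\cdot\nabla\psi-\operatorname{div}v$. Two integrations by parts give
$$I=\int v\cdot\nabla(v\cdot\nabla\psi-\operatorname{div}v)\,\rho\,dy=\int\big(v^\top D^2\psi\,v+\operatorname{tr}((Dv)^2)\big)\rho\,dy.$$
On the other hand, with all functions evaluated at $Y$,
$$\mathbb E[B^\top D^2\psi\,B]=\mathbb E[v^\top D^2\psi\,v]+\mathbb E[(B-v)^\top D^2\psi\,(B-v)].$$
Therefore
$$\big|\mathbb E[B^\top D^2\psi(Y)B]-I\big|\le2\mathcal D/r^2.\tag{5.6}$$
For $B=b(X)$, we have $\mathcal D\le\mathbb E|b(X)-b(Y)|^2\le3d^2r^2\ell^2$. This proves (i) and (ii).

*Step 2.* Let $b$ be bounded, $\psi^{(s)}:=-\log\rho^{(s)}$, and $\mathcal H(s):=H(\rho^{(s)})$. The $s$-derivatives of $\rho^{(s)}$ are bounded by multiples of $\rho^{(s)}$ and of $\rho$, and $\psi^{(s)}$ has linear growth. Differentiating under the integral yields
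$$\mathcal H'(s)=\mathbb E\big[b(X)\cdot\nabla\psi^{(s)}(Y^{(s)})\big],\qquad\mathcal H''(s)=\mathbb E\big[b(X)^\top D^2\psi^{(s)}(Y^{(s)})b(X)\big]-\int\frac{(\partial_s\rho^{(s)})^2}{\rho^{(s)}}\,dy.$$
By Gibbs' inequality, the left-hand side of (iii) is at least $\mathcal H(1)-\mathcal H(0)-\mathcal H'(0)$.

Suppose first that $\ell\le1/2$. Then $F_s:=\mathrm{id}+sb$ is a bijection with a 2-Lipschitz inverse. Apply (5.6) to the pair $(F_s(X),b(X))$. For this pair, $I$ equals the last integral above, and
$$\mathcal D\le\mathbb E\big|b(X)-b(F_s^{-1}(Y^{(s)}))\big|^2\le4\ell^2\mathbb E|\xi|^2.$$
Hence $|\mathcal H''|\le24d^2\ell^2$, and Taylor's formula gives (iii). If $\ell>1/2$, then (5.4) and (i) give
$$\mathcal H(1)-\mathcal H(0)-\mathcal H'(0)\ge-\Theta-2d\ell\ge-4(\Theta+d)\ell^2.$$

*Step 3.* Let $|b|\le r$ and $\chi_s:=\sqrt{\rho^{(s)}}\in H^1(\mathbb R^d)$. In this step, $\|\cdot\|$ is the norm of $L^2(dy)$. The operator $A\chi:=b\cdot\nabla\chi+\frac12(\operatorname{div}b)\chi$ is skew-symmetric on $H^1(\mathbb R^d)$. We have
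$$\partial_s\rho^{(s)}(y)+b(y)\cdot\nabla\rho^{(s)}(y)=\mathbb E\big[(b(y)-b(X))\cdot\nabla\varphi(y-X-sb(X))\big].$$
Since $|\nabla\varphi|\le\varphi/r$, Jensen's inequality implies
$$\|\partial_s\chi_s+b\cdot\nabla\chi_s\|\le\frac{\ell}{2r}\|Y^{(s)}-X\|_2\le\tfrac32d\ell.$$
As $|\operatorname{div}b|\le d\ell$, the function $e_s:=\partial_s\chi_s+A\chi_s$ satisfies $\|e_s\|\le2d\ell$. At $s=0$ we have $\|\partial_s\chi_s\|=\frac12\sqrt{I(b)}$, so that $\|A\chi_0\|\le\frac12\sqrt{I(b)}+2d\ell$. By skew-symmetry,
$$\frac12\frac d{ds}\|\chi_s-\chi_0\|^2=\int(\chi_s-\chi_0)(e_s-A\chi_0)\,dy.$$
It follows that $\|\chi_s-\chi_0\|\le\frac12\sqrt{I(b)}+4d\ell$, which proves (iv). ∎

### 5.3. Gaussian approximation of the small jumps

The next lemma compares an SDE with a family of laws that satisfies a perturbed forward equation. The perturbed coefficients need no regularity. By a *test function* we mean a smooth function $v(t,y)$ for which every derivative involving at least one $y$-derivative is bounded.

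**Lemma 5.3.** *Let $c$ be a system with solutions $X^{t,x}$. Let $(Y_t,\mathsf c_t)_{t\in[t_0,t_1]}$ be a measurable family of random elements of $\mathbb R^d\times\mathbb H$ with bounded second moments. Suppose that, for every test function $v$,*
$$\mathbb E\,v(t_1,Y_{t_1})-\mathbb E\,v(t_0,Y_{t_0})=\int_{t_0}^{t_1}\mathbb E\big[(\partial_t+\mathcal L^{\mathsf c_t})v(t,Y_t)\big]\,dt.\tag{5.7}$$
*Then, for every $x\in\mathbb R^d$,*
$$\mathcal W_1\big(Y_{t_1},X_{t_1}^{t_0,x}\big)\le C\,\mathbb E|Y_{t_0}-x|+C\Big(\int_{t_0}^{t_1}\mathbb E\|\mathsf c_t-c(t,Y_t)\|_{\mathbb H}^2\,dt\Big)^{1/2}.$$

*Proof.* Redefine $c(t,\cdot):=c(t_0,\cdot)$ for $t\in[t_0-1,t_0]$. Let $G$ be 1-Lipschitz, and put $U(t,y):=\mathbb EG(X_{t_1}^{t,y})$. By Lemma 5.1, $U$ is continuous and $C$-Lipschitz in $y$. For $\lambda>0$, set
$$v(t,y):=\min_{y'}\big\{U(t,y')+\lambda^{-1}|y'-y|^2\big\}.$$
Every minimizer $y^*$ satisfies $|y^*-y|\le C\lambda$. Hence $v$ is continuous, $C$-Lipschitz in $y$, and $|v-U|\le C\lambda$.

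Fix $\mathsf c=(b,\Sigma,\zeta)\in\mathbb H$ and $t<t_1$. Using the noise that drives $X^{t,y^*}$, put
$$\Delta_h^{\mathsf c}:=bh+\Sigma(W_{t+h}-W_t)+\int\zeta(z)\,\tilde\pi(dz,(t,t+h]).$$
By Lemma 5.1 and Itô's isometry,
$$X_{t+h}^{t,y^*}=y^*+\Delta_h^{c(t,y^*)}+R_h,\qquad\mathbb E|R_h|^2=O(h^2),\qquad|\mathbb ER_h|=O(h^{3/2}),$$
locally uniformly in $(t,y)$. Expanding the square gives
$$\mathbb E\big|X_{t+h}^{t,y^*}-y-\Delta_h^{\mathsf c}\big|^2\le(1+h)|y^*-y|^2+h\|\mathsf c-c(t,y^*)\|_{\mathbb H}^2+O(h^{3/2}).$$
We use $X_{t+h}^{t,y^*}$ as a competitor in the definition of $v(t+h,y+\Delta_h^{\mathsf c})$. Since $\mathbb EU(t+h,X_{t+h}^{t,y^*})=U(t,y^*)$, we obtain
$$\mathbb E\,v(t+h,y+\Delta_h^{\mathsf c})-v(t,y)\le h\big(2\lambda^{-1}\|\mathsf c-c(t,y)\|_{\mathbb H}^2+C\lambda\big)+O(h^{3/2}).\tag{5.8}$$

Let $v_n(t,y)$ be the average of $v(t-s/n,y-y'/n)$ against a smooth probability density supported in $\{1/2\le s\le1,\ |y'|\le1\}$. Then $v_n$ is a test function. The law of $\Delta_h^{\mathsf c}$ does not depend on $(t,y)$. We may therefore average (5.8), divide by $h$, and let $h\to0$ to get
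$$(\partial_t+\mathcal L^{\mathsf c})v_n(t,y)\le4\lambda^{-1}\|\mathsf c-c(t,y)\|_{\mathbb H}^2+C\lambda+\frac C{n\lambda}.$$
This holds for all $t$, $y$, and $\mathsf c$. Inserting it into (5.7) and letting $n\to\infty$ gives
$$\mathbb EG(Y_{t_1})-U(t_0,x)\le C\,\mathbb E|Y_{t_0}-x|+C\lambda+\frac4\lambda\int_{t_0}^{t_1}\mathbb E\|\mathsf c_t-c(t,Y_t)\|_{\mathbb H}^2\,dt.$$
It remains to optimize over $\lambda$ and to take the supremum over $G$. ∎

*Proof of Theorem 3.8.* Denote the time interval by $[t_0,t_1]$, and put $\Lambda:=\log((K+|x|)/r)\ge\log2$. For $\theta\in[0,1]$, let $\nu_\theta:=(1-\theta\mathbf 1_{Z_0})\nu$. Let $X^\theta$ be the solution started from $(t_0,x)$ with jump intensity $\nu_\theta$ and coefficients
$$c^\theta:=\big(\mu,\ [\sigma,\ \sqrt\theta\,a^{1/2}],\ \eta\big).$$
By (3.1) and (5.2), this is a system. In law, $X^0=X$ and $X^1=\overline X$.

Fix $\theta\in(0,1/2]$. We shall prove that
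$$\mathcal W_1(X_{t_1}^\theta,X_{t_1}^{2\theta})\le CrK^{3/2}\Lambda^{1/2}.\tag{5.9}$$
Let $Y_t:=X_t^\theta+\xi$, with density $\rho_t$, and let $\psi_t:=-\log\rho_t$. Let $I_t(z)$ be the quantity $I(b)$ of Lemma 5.2 for $X=X_t^\theta$ and $b=\eta_t(\cdot,z)$. By Lemma 5.1, the corresponding number $\Theta$ is at most $Cd\Lambda$.

*Step 1: entropy production.* We have
$$H(\rho_{t_1})-H(\rho_{t_0})=\int_{t_0}^{t_1}\mathbb E\big[\mathcal L^{c^\theta(t,X_t^\theta)}\psi_t(Y_t)\big]\,dt.\tag{5.10}$$
Indeed, by Itô's formula, $\rho_t(y)=\mathbb E\varphi(y-X_t^\theta)$ is absolutely continuous in $t$. As $\ell$ is bounded and square-integrable, $|\partial_t\rho_t(y)|$ is bounded by a multiple of $\mathbb E[(1+|X_t^\theta|^2)\varphi(y-X_t^\theta)]$, and $X^\theta$ has moments of all orders [18]. Moreover, $\psi_t$ has linear growth uniformly in $t$. The chain rule and Fubini's theorem thus express the left-hand side of (5.10) as $\iint\psi_t\,\partial_t\rho_t\,dy\,dt$. Moving the derivatives and translations from $\varphi$ to $\psi_t$ gives the right-hand side.

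We bound the integrand in (5.10) by Lemma 5.2.

- By (i), the drift contributes at least $-2d\sqrt L$.
- By (ii), applied to the columns of $\sigma$, the original Brownian part contributes at least $-3d^3L$.
- By (ii), applied to $\eta_t(\cdot,z)$ for $z\in Z_0$, the new Brownian part contributes at least $\frac\theta2\int_{Z_0}I_t\,d\nu-3d^2K$.
- By (iii), the jumps contribute at least $-(12d^2+4\Theta)K$.

The left-hand side of (5.10) is at most $Cd\Lambda$ by (5.4). Since $d\le K$, we conclude that
$$\theta\int_{t_0}^{t_1}\int_{Z_0}I_t(z)\,\nu(dz)\,dt\le CK^3\Lambda.\tag{5.11}$$

*Step 2: rewriting jumps as a diffusion.* Fix $t$, and let $\mathbb E_y$ denote conditioning on $Y_t=y$. For $z\in Z_0$, abbreviate $\eta=\eta_t(X_t^\theta,z)$ and set
$$\Gamma:=\int_0^12(1-s)\frac{\varphi(y-X_t^\theta-s\eta)}{\varphi(y-X_t^\theta)}\,ds,\qquad\overline\Gamma(y,z):=\mathbb E_y\Gamma,\qquad\tau_t(y):=\int_{Z_0}\mathbb E_y[\Gamma\,\eta\eta^\top]\,\nu(dz).$$
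Since $|\eta|\le r$ and $|S|\le1/r$, we have $e^{-1}\le\Gamma\le e$. In particular, $\tau_t(y)$ is positive semidefinite. For a test function $v$, Taylor's formula and a translation of $\xi$ give
$$\int_{Z_0}\mathbb E\big[v(t,Y_t+\eta)-v(t,Y_t)-\eta\cdot\nabla v(t,Y_t)\big]\nu(dz)=\tfrac12\mathbb E\operatorname{tr}\big(\tau_t(Y_t)D^2v(t,Y_t)\big).$$
Now $\nu_\theta=\nu_{2\theta}+\theta\mathbf 1_{Z_0}\nu$. Itô's formula therefore shows that (5.7) holds for the jump intensity $\nu_{2\theta}$ and
$$\mathsf c_t:=\Big(\mu(t,X_t^\theta),\ \big[\sigma(t,X_t^\theta),\ \sqrt\theta\,a^{1/2}(t,X_t^\theta),\ \sqrt\theta\,\tau_t^{1/2}(Y_t)\big],\ \eta_t(X_t^\theta,\cdot)\Big).$$
We compare this with the system $c:=(\mu,[\sigma,\sqrt\theta\,a^{1/2},\sqrt\theta\,a^{1/2}],\eta)$ with intensity $\nu_{2\theta}$, whose solution has the law of $X^{2\theta}$. By (5.3),
$$\mathbb E\|\mathsf c_t-c(t,Y_t)\|_{\mathbb H}^2\le Cd^2r^2+\theta\,\mathbb E\big\|\tau_t^{1/2}(Y_t)-a^{1/2}(t,Y_t)\big\|_F^2.\tag{5.12}$$

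*Step 3: comparing the diffusion matrices.* For fixed $y$, apply (5.2) to the product of $\nu|_{Z_0}$ with the conditional law of $X_t^\theta$, and to
$$F=\sqrt\Gamma\,\eta_t(X_t^\theta,z),\qquad G=\sqrt{\Gamma/\overline\Gamma}\;\eta_t(y,z).$$
The two matrices in (5.2) are then $\tau_t(y)$ and $a(t,y)$. Using $\Gamma\le e$, (3.1), and $|\eta_t(y,z)|\le r$, we obtain
$$\big\|\tau_t^{1/2}(y)-a^{1/2}(t,y)\big\|_F^2\le4eL\,\mathbb E_y|X_t^\theta-y|^2+4r^2\int_{Z_0}\Big(\sqrt{\overline\Gamma(y,z)}-1\Big)^2\nu(dz).$$
In the notation of Lemma 5.2, $\overline\Gamma(\cdot,z)\rho_t=\int_0^12(1-s)\rho^{(s)}ds$. The map $p\mapsto(\sqrt p-\sqrt{\rho_t(y)})^2$ is convex. Hence Lemma 5.2(iv) gives
$$\mathbb E\Big(\sqrt{\overline\Gamma(Y_t,z)}-1\Big)^2\le\tfrac12I_t(z)+32d^2\ell(z)^2.$$
Combining these bounds with (5.12) and (5.11), we find
$$\int_{t_0}^{t_1}\mathbb E\|\mathsf c_t-c(t,Y_t)\|_{\mathbb H}^2\,dt\le Cr^2\Big(d^2K+\theta\int_{t_0}^{t_1}\!\int_{Z_0}I_t\,d\nu\,dt\Big)\le Cr^2K^3\Lambda.$$
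Since $\mathbb E|Y_{t_0}-x|\le2dr$, Lemma 5.3 yields (5.9).

*Step 4: doubling.* Let $n:=\lceil2\log_2(1/r)\rceil\le C\Lambda$ and $\theta_0:=2^{-n}\le r^2$. Split the Poisson random measure of $X^0$ into independent parts with intensities $\nu_{\theta_0}$ and $\theta_0\mathbf 1_{Z_0}\nu$. Drive $X^{\theta_0}$ by the first part and the same $W$. The two noise terms that are not shared each have variance rate at most $\theta_0K$. Grönwall's lemma thus gives $\|X_{t_1}^0-X_{t_1}^{\theta_0}\|_2\le Cr\sqrt K$. Adding (5.9) for $\theta=2^{-n},\dots,2^{-1}$ completes the proof. ∎

### 5.4. Time discretization

In this subsection, Assumptions 3.1–3.3 hold, and $w(x)=\kappa+|x|$.

**Lemma 5.4.** *If $\kappa\delta\le1$, then $|u(t,x)-\widehat u(t,x)|\le C\kappa^6J^{3/2}\delta\,w(x)$.*

*Proof.* We apply Theorem 3.8 twice, with $Z_0=\{\langle z\rangle\le\delta\}$, $K=\kappa^3$, and $r=\kappa\delta$. For $X$, take $\ell(z)=\kappa\langle z\rangle$. For $\widehat X$, take $\ell(z)=\kappa(\langle z\rangle\vee\delta)$. In both cases, the integral of $\ell^2$ equals $\kappa^2\int\langle z\rangle^2\nu(dz)\le K$.

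By (2.4), the two Gaussian approximations have the same law. Moreover, $\log((K+|x|)/r)\le J+2\log w(x)$. Therefore
$$\mathcal W_1(X_s^{t,x},\widehat X_s^{t,x})\le C\kappa^6J^{3/2}\delta\,w(x).$$
The functions $g$ and $f(s,\cdot,u(s,\cdot))$ are $C$-Lipschitz by Lemma 5.1. Subtracting the equations (2.3) for $u$ and $\widehat u$, we see that $e(t):=\sup_x|u(t,x)-\widehat u(t,x)|/w(x)$ satisfies
$$e(t)\le C\kappa^6J^{3/2}\delta+C\int_t^Te(s)\,ds.$$
Grönwall's lemma concludes the proof. ∎

**Lemma 5.5.** *Start the scheme (2.5) and $\widehat X$ from $x$ at the same grid point, and drive them by the same $(W,\pi^\delta)$. Then*
$$\max_k\|\mathcal X_k-\widehat X_{t_k}\|_2\le Cw(x)N^{-1/2}.$$
*One path costs at most $C\kappa^2J^2\delta^{-\gamma}N$, including the random draws.*

*Proof.* Assumption 3.3 and (2.4) give
$$\lambda_j\le4\kappa\delta_j^{-\beta},\qquad\int_{\langle z\rangle\le\delta_j}|\eta_t^\delta(y,z)|^2\nu^\delta(dz)\le\kappa\delta_j^q(1+|y|^2).$$
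Also, $\delta_j^{q-\beta}\le\delta^{-\gamma}$ for every $j$, and $\delta_j^{-q}<\kappa N$ for $j\in\mathcal J_N$. Hence
$$\sum_{j\in\mathcal J_N}\lambda_j\le4NM,\qquad\sum_{j=0}^J\lambda_j\int_{Z_j}|\eta_t^\delta(y,z)|^2\nu^\delta(dz)\le4M(1+|y|^2).\tag{5.13}$$
The expected number of simulated jumps is thus at most $4TNM$, and the compensators use at most $N(J+1)M$ samples. This proves the cost bound.

Let $A:=\bigcup_{j\in\mathcal J_N}Z_j$. Up to a null set, $A^c$ is either empty or equal to $\{\langle z\rangle\le\delta_j\}$ for some $j$ with $\kappa\delta_j^q\le1/N$. Therefore
$$\int_{A^c}|\eta_t^\delta(y,z)|^2\nu^\delta(dz)\le(1+|y|^2)/N.\tag{5.14}$$
The increment in (2.5) is the Euler increment for $(\mu,\sigma,\eta^\delta\mathbf 1_A)$ with the exact compensator, plus a sampling error $\Delta_k$. The $\Delta_k$ are martingale differences, and (5.13) gives $\mathbb E|\Delta_k|^2\le4h^2(1+\mathbb E|\mathcal X_k|^2)$.

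Put $e_k:=\mathbb E|\mathcal X_k-\widehat X_{t_k}|^2$, so that $\mathbb E|\mathcal X_k|^2\le2e_k+Cw(x)^2$. Itô's isometry, (3.1), (2.4), (5.14), and Lemma 5.1 now yield
$$e_k\le Ch\sum_{i<k}\big(e_i+w(x)^2/N\big).$$
The discrete Grönwall lemma gives the claim. ∎

### 5.5. Proof of Theorem 3.4, Theorem 3.5, and Corollaries 3.6 and 3.9

*Proof of Theorem 3.4. Step 1: error.* Define
$$e_l:=\sup_{t,x}\frac{\|U_l(t,x)-\widehat u(t,x)\|_2}{e^{m(T-t)}w(x)},\qquad E_l:=1+m^{l/2}e_l\quad(l\ge0),\qquad E_{-1}:=1.$$
Then $E_0\le C$ by Lemma 5.1. With the same $(R,W,\pi^\delta)$ as in $\Phi_l$, let
$$\Phi:=g(\widehat X_T^{t,x})+(T-t)f\big(R,\widehat X_R^{t,x},\widehat u(R,\widehat X_R^{t,x})\big).$$
We have $\mathbb E\Phi=\widehat u(t,x)$ and $\|\Phi\|_2\le Cw(x)$. Conditioning on $(R,\mathcal Y_l)$ and using Lemmas 5.1 and 5.5, we get
$$(T-t)^2\,\mathbb E\big|(U_l-\widehat u)(R,\mathcal Y_l)\big|^2\le Ce_l^2w(x)^2\int_t^Te^{2m(T-s)}ds\le\frac Cm\,e_l^2\,w(x)^2e^{2m(T-t)}.$$
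Together with Lemma 5.5 and the Lipschitz continuity of $f$, $g$, and $\widehat u$, this shows for all $l\ge-1$ that
$$\|\Phi_l-\Phi\|_2\le C\,m^{-(l+1)/2}E_l\,e^{m(T-t)}w(x).\tag{5.15}$$
By telescoping, $\mathbb EU_n(t,x)=\mathbb E\Phi_{n-1}$. We bound the bias and the standard deviation of each average in (2.6) by (5.15). This gives
$$e_n\le Cm^{-n/2}E_{n-1}+C\sum_{l=0}^{n-1}m^{-(n-l)/2}\big(m^{-(l+1)/2}E_l+m^{-l/2}E_{l-1}\big).$$
Hence $E_n\le C\sum_{l=-1}^{n-1}E_l$. By induction, $E_n\le C_1^{n+1}$ for some $C_1=C_1(T,L)\ge1$. Adding the bound of Lemma 5.4 proves (i).

*Step 2: cost.* Let $\mathfrak c_n$ be the supremum over $(t,x)$ of the cost of $U_n(t,x)$. By Lemma 5.5, with $\mathfrak b=C\kappa^2J^2\delta^{-\gamma}$ and $\mathfrak c_0=\mathfrak c_{-1}=0$,
$$\mathfrak c_n\le\sum_{l=0}^{n-1}m^{n-l}\big(\mathfrak b\,m^{l+1}+\mathfrak c_l+\mathfrak c_{l-1}\big).$$
Thus $m^{-n}\mathfrak c_n\le\mathfrak bmn+2\sum_{l<n}m^{-l}\mathfrak c_l$. Induction gives $m^{-n}\mathfrak c_n\le\mathfrak bm(3^n-1)/2$, which proves (ii).

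*Step 3: parameters.* Let $\alpha':=(\alpha\wedge1)/22$, and let $C_2\ge1$ be the constant of Lemma 5.4. Choose $m$, depending only on $T,L,\alpha$, such that $3m\le(\sqrt m/C_1)^{2+\alpha'}$. Let $n$ and $J$ be the smallest positive integers with
$$e^{mT}C_1^{n+1}m^{-n/2}\le\frac\varepsilon{4\kappa},\qquad C_2\kappa^6J^{3/2}2^{-J}\le\frac\varepsilon{4\kappa}.$$
Then $\kappa\delta\le1$, and the error is at most $\varepsilon$ for $|x|\le\kappa$. By minimality and since $\gamma\le2$,
$$(3m)^n\le C_\alpha(\kappa/\varepsilon)^{2+\alpha'},\qquad J^2\delta^{-\gamma}\le C_\alpha(\kappa^7/\varepsilon)^{\gamma+3\alpha'}.$$
The cost is therefore at most $C_\alpha\kappa^{4+7\gamma+22\alpha'}\varepsilon^{-2-\gamma-4\alpha'}\le C_\alpha\kappa^{19}\varepsilon^{-2-\gamma-\alpha}$. ∎

*Proof of Theorem 3.5. Step 1: the hard problems.* Let $(h,\vartheta)$ be either $(160\varepsilon,1/4)$ or $(1,40\varepsilon)$. In both cases, $h\le1$, $\vartheta\le1/4$, and $h\vartheta=40\varepsilon$. We work in dimension one; in higher dimensions, the construction is placed in the first coordinate. Let $\mu,\sigma,f$ vanish, and set
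$$g(x):=\frac h{2\pi}\cos\frac{2\pi x}h,\qquad\nu(dz):=\frac{16}Tz^{-1-\beta}\mathbf 1_{[h,2h]}(z)\,dz,\qquad P:=T\nu([h,2h]).$$
Then $6h^{-\beta}\le P\le16h^{-\beta}$. For all $\delta\in(0,1]$,
$$\int(\delta^2\wedge\langle z\rangle^2)\,\nu(dz)\le(\delta\wedge2h)^2P/T\le64\,\delta^{2-\beta}/T.$$

Let $n:=\lceil25P^2/\varepsilon^2\rceil$, and split $[h,2h]$ into intervals $A_1,\dots,A_n$ of equal $\nu$-measure. Choose continuous functions $\chi_i:\mathbb R\to[0,1]$, vanishing outside the interior of $A_i$, such that
$$Th^2\sum_{i=1}^n\int|\chi_i-\mathbf 1_{A_i}|^2d\nu\le\varepsilon^2.$$
For $\omega\in\{0,1\}^n$, define
$$\eta^\omega(z):=h\sum_{i=1}^n\omega_i\chi_i(z),\qquad\theta(\omega):=\frac Pn\sum_{i=1}^n\omega_i.$$
Let $k:=\lceil h^{q-2}\rceil$. We have $|\eta^\omega(z)|\le\langle z\rangle$, and $\eta^\omega$ vanishes on $\{\langle z\rangle<h\}$. If $\theta(\omega)\le k+1$, then
$$\int|\eta^\omega|^2d\nu\le h^2\theta(\omega)/T\le3h^q/T.$$
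For such $\omega$, the problem therefore belongs to $\mathcal C(d,\kappa)$, provided that $\kappa_0\ge2\vee(64/T)$.

If the $\chi_i$ were the indicator functions $\mathbf 1_{A_i}$, then $X_T^{0,0}$ would equal $h(\Pi-\theta(\omega))$ for an integer-valued Poisson variable $\Pi$. The function $g$ has period $h$ and is 1-Lipschitz. By Itô's isometry, the solution $u^\omega$ thus satisfies
$$\Big|u^\omega(0,0)-\frac h{2\pi}\cos(2\pi\theta(\omega))\Big|\le\varepsilon.\tag{5.16}$$

*Step 2: two priors.* Put $\theta_0:=k+1/4$, $\theta_1:=\theta_0+\vartheta$, and $p_j:=\theta_j/P$ for $j=0,1$. Since $q\ge2-\beta$, we have $\theta_1\le3h^{-\beta}$, and hence $p_0<p_1\le1/2$. The numbers $u_j:=\frac h{2\pi}\cos(2\pi\theta_j)$ satisfy
$$|u_0-u_1|=\frac h{2\pi}\sin(2\pi\vartheta)\ge\frac{h\vartheta}2=20\varepsilon.$$
Under the $j$-th prior, let the $\omega_i$ be independent Bernoulli variables with parameter $p_j$. By Chebyshev's inequality, $|\theta(\omega)-\theta_j|\le\varepsilon$ with probability at least $0.99$. On this event, the problem belongs to the class, and $|u^\omega(0,0)-u_j|\le2\varepsilon$ by (5.16).

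*Step 3: testing.* Suppose that an algorithm has error at most $\varepsilon$ and uses at most $\mathfrak n$ evaluations of $\eta$ in expectation, on each of these problems that belongs to the class. We turn it into a test as follows. Abort it if it requests more than $20\mathfrak n$ evaluations. Otherwise, return the index $j$ for which $u_j$ is closer to its output. By Markov's inequality, applied to the cost and to the squared error at level $(8\varepsilon)^2$, this test fails with probability at most
$$\frac1{100}+\frac1{20}+\frac1{64}<\frac1{10}$$
under either prior. The two laws of the observations are therefore at total variation distance at least $4/5$. By Pinsker's inequality, their relative entropy is at least $1$.

Each evaluation of $\eta^\omega$ involves at most one coordinate of $\omega$, and we may reveal this coordinate. Given the past, a coordinate that has not yet been revealed is a fresh Bernoulli variable. The chain rule for the relative entropy gives
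$$1\le20\,\mathfrak n\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{40\,\mathfrak n\,\vartheta^2}{P\theta_0}.$$
Consequently,
$$\mathfrak n\ge\tfrac3{20}\,h^{q-2-\beta}\,\vartheta^{-2}.$$
The first choice of $(h,\vartheta)$ yields $\mathfrak n\ge c\,\varepsilon^{-2-(\beta-q)}$, and the second yields $\mathfrak n\ge c\,\varepsilon^{-2}$.

*Step 4: the restrictions.* For (a), note that $\eta^\omega$ vanishes outside $[h,2h]$. Replacing $\nu$ by the full stable measure therefore changes only the constant in the first inequality of Assumption 3.3, which now depends on $T$ and $\beta$.

For (b), observe that $n$ is at most a universal multiple of $\varepsilon^{-6}$. By the standard volume bound for packings of the sphere, if $d\ge C_*\log(1/\varepsilon)$, there are points $z_1,\dots,z_n$ of norm $h$ with mutual distances at least $h/2$. Let $\nu$ give mass $P/(Tn)$ to each $z_i$, and let
$$\eta^\omega(z):=\sum_{i=1}^n\omega_i\,\big(h-4|z-z_i|\big)_+\,(1,0,\dots,0)^\top.$$
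At each point, at most one summand is nonzero. Hence $\eta^\omega$ is 4-Lipschitz, $|\eta^\omega(z)|\le2\langle z\rangle$, and each evaluation involves at most one $\omega_i$. The two integral bounds of Step 1 and (5.16) remain valid, so Steps 2 and 3 apply without change. ∎

*Proof of Corollary 3.6.* Theorem 3.4 gives $e^*\le2+\gamma$. Theorem 3.5, with $d$ and $\kappa$ fixed, gives $e^*\ge2+\gamma$. ∎

*Proof of Corollary 3.9.* Start the scheme and $\widehat X$ from $(t_k,x)$ with the same noise. By backward induction, the functions $\mathcal V_i$ have linear growth. For $i\ge k$, put
$$D_i:=\|\mathcal V_i(\mathcal X_i)-\widehat u(t_i,\widehat X_{t_i})\|_2.$$
By the definition of $\mathcal V_i$ and by (5.1), both terms are conditional expectations given the joint past at time $t_i$. Jensen's inequality and Lemmas 5.1 and 5.5 give
$$D_N\le Cw(x)N^{-1/2},\qquad D_i\le(1+Ch)D_{i+1}+Ch\,w(x)N^{-1/2}.$$
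Hence $|\mathcal V_k(x)-\widehat u(t_k,x)|=D_k\le Cw(x)N^{-1/2}$. Lemma 5.4 completes the error bound, and the cost bound is part of Lemma 5.5. ∎

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $X$, $u$ | Solutions of (2.2) and (2.3) |
| $\widehat X$, $\widehat u$ | Their versions with rescaled small jumps, Section 2.2 |
| $\overline X$ | Gaussian approximation, Theorem 3.8 |
| $\mathcal X$, $U_n$, $\mathcal V_k$ | Euler scheme, MLP approximation, splitting approximation |
| $\kappa$; $\beta,q,\gamma$ | Size parameter; activity exponents, Section 3.1 |
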